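# Joint Selection in Sparse Logistic Mixed Models with I.I.D. Covariates and Unknown Random Effects Distribution: Four Observations per Cluster Suffice and Three Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint selection in a mixed model decides whether each slope is absent, fixed or random. We determine how large the clusters must be when the random effects distribution is unknown. We assume boundedly many active slopes, sub-Gaussian random effects, and bounded covariate vectors drawn independently of each other and of the random effects from a well-conditioned but otherwise unknown law. For the logit link, four observations per cluster suffice, even with exponentially many candidate covariates. Three do not suffice when a covariate is binary. Two suffice if every covariate spreads over at least three values given the others, and also for Poisson and normal responses. The selector needs no integration, and its cost is linear in the number $p$ of candidates. Once $\log p$ exceeds a power of the logarithm of the sample size, the signal strengths it requires are minimax optimal up to constants, even compared with methods that know the random effects are normal. Among analytic links for binary responses, only the logit permits four observations. For the probit link, no fixed cluster size is enough.

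**Keywords:** fixed effects, generalized linear mixed models, identifiability, minimax rate, random slopes, variable selection

# 1 Introduction

Choosing the fixed and random effects of a generalized linear mixed model (GLMM) is hard because the marginal likelihood is intractable and the candidate models are numerous. Hui et al. (2017) addressed both problems with regularized penalized quasi-likelihood (PQL), which treats the random effects as coefficients to be estimated. They proved selection consistency for a fixed number of candidates, normal random effects, and cluster sizes tending to infinity. Their simulations were also favorable with small clusters, and they proposed growing numbers of candidates as an open direction. This raises a basic question. If, in the spirit of PQL, we do not rely on the shape of the random effects distribution, how many observations per cluster does joint selection need?

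Earlier work does not answer this. Penalized marginal likelihood methods assume normal random effects (Ibrahim et al., 2011; Schelldorfer et al., 2014), and inference about random effects can be sensitive to that assumption (Hui et al., 2021). The distribution theory for PQL requires growing clusters (Ning et al., 2024). High-dimensional and moment-based results are available for linear models (Fan and Li, 2012; Chen et al., 2026; Botosaru and Powell, 2026), where variances of slopes are linear functions of second moments of the data. No such relation holds for binary responses.

The closest work on binary responses starts from the conditional likelihood. A slope *known* to be fixed can be estimated from two observations per cluster in the random intercept logit model (Chamberlain, 1980). Chamberlain (2010) and Davezies et al. (2023) studied how special the logit is in this respect, and Dano et al. (2025) treated general cluster-specific effects. Liang and Self (1985) tested homogeneity of the odds ratio across sparse tables, and Kania et al. (2025) studied minimax tests of binomial random effects. Fox et al. (2012) identified the law of random logit coefficients from continuous covariates. None of these gives the cluster size needed to decide *which* slopes are fixed.

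In this article, we find that cluster size. As in Jiang et al. (2022), covariate vectors are independent and identically distributed (i.i.d.). We assume they are bounded, well conditioned and independent of the random effects, but assume no density or smoothness. The number of active slopes is bounded, and the random effects are sub-Gaussian with an otherwise arbitrary joint law. With $n$ clusters of size $m$ and $p$ candidates, our contributions are as follows.

1. For the logit link, $m=4$ suffices for consistent joint selection. If every covariate spreads over three values given the others, or the response is Poisson or normal, then $m=2$ suffices. The number of random slopes may exceed $m$.
2. Fixed slopes of order $\{\log p/(nm)\}^{1/2}$ and variances of order $m^{-1}(\log p/n)^{1/2}$ are selected correctly, provided $\log p=o(n)$ and $\log p$ exceeds a power of $\log(nm)$. Both orders are optimal.
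3. The numbers four and two cannot be lowered. Every other analytic link for binary responses needs at least six observations for some value of the slope, and no fixed number suffices for the probit.
4. For finitely valued covariates, four observations suffice even when each cluster has its own covariate law, depending arbitrarily on its random effects.

Several ingredients are borrowed. The two-point logistic contrast is that of Mantel and Haenszel (1959). We also use partialling out (Robinson, 1988), iterated screening (Fan and Lv, 2008), products of split-cluster statistics (as in Kong et al., 2020), minimum-norm balancing weights (Zubizarreta, 2015), and medians of means (see Lugosi and Mendelson, 2019). The impossibility proofs use the convex geometry of mixtures (Lindsay, 1995).

# 2 Generalized Linear Mixed Models

For $i=1,\dots,n$ and $j=1,\dots,m$, we observe a response $y_{ij}$ and covariates $x_{ij}\in[-1,1]^p$. Let $N=nm$. Cluster $i$ has an intercept $\alpha_i$ and a vector of slopes $\theta_i$, and the vectors $\vartheta_i=(\alpha_i,\theta_i)$ are i.i.d. from an unknown law. Given the covariates and coefficients, the responses are independent with

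$$E(y_{ij}\mid x_{ij},\vartheta_i)=\mu(\alpha_i+x_{ij}^T\theta_i).$$

Unless stated otherwise, they are Bernoulli with $\mu(t)=e^t/(1+e^t)$, Poisson with $\mu(t)=e^t$, or normal with $\mu(t)=t$.

Let $\beta_l$ and $\sigma_l^2$ be the mean and variance of slope $l$. The slope is *random* if $\sigma_l>0$, *fixed* if $\sigma_l=0$ and $\beta_l\ne0$, and *absent* otherwise. The active set $\mathcal A$ consists of the slopes that are not absent. A selector is *correct* if it gives all $p$ slopes their true labels. This is the hierarchical form of joint selection raised in the discussion of Hui et al. (2017): a random slope always keeps its mean. A cluster-specific intercept is always retained.

# 3 Selection by Balanced Contrasts

We first find the active set, and then decide which of its members are random. Both steps use *blocks*. A block consists of $r$ observations from each of several clusters, with $M$ observations in all. For functions on its covariate vectors, let $\langle f,g\rangle=M^{-1}\sum f(x_{ij})g(x_{ij})$, with norm $\|\cdot\|$. A weight function $\omega$ gives the cluster summaries

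$$U_i(\omega)=r^{-1}\sum_j y_{ij}\,\omega(x_{ij}).$$

The procedure uses a bound $s\ge|\mathcal A|$, constants $B$ and $\kappa$ from Section 4, an integer $K_0$, and a tuning constant $\lambda$. Put

$$L=\log p+(\log N)^{8s+9},\qquad e_1=(L/N)^{1/2},\qquad e_2=m^{-1}(L/n)^{1/2}.$$

## 3.1 Contrasts for a Random Slope

Let $a_0,a_1$ be covariate vectors that differ only in coordinate $l$, by $\Delta>0$, and let $u_k=\mu(\alpha+a_k^T\theta)$. Define

$$
R(\beta)=\begin{cases}u_1(1-u_0)-e^{\beta\Delta}u_0(1-u_1)&\text{(Bernoulli)},\\ u_1-e^{\beta\Delta}u_0&\text{(Poisson)},\\ u_1-u_0-\beta\Delta&\text{(normal)}.\end{cases}\tag{1}
$$

In each case $R(\beta)$ is $\theta_l-\beta$ times a positive factor. Hence $E\{R(\beta)^2\}$ vanishes for some $\beta$ exactly when slope $l$ is not random. The square has degree four in the means for Bernoulli responses, and degree two otherwise. These degrees are the cluster sizes we need.

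With three values of coordinate $l$, the logistic model has a cheaper contrast. Appendix A constructs a polynomial $Q(\beta)$ of degree *two* in the three means that equals $(\theta_l-\beta)^2$ times a positive factor.

## 3.2 Finding the Active Set

Let $K=2sK_0$, $J=\lceil16(K+1)\log(np)\rceil$ and $n_0=\lfloor(n/J)^{1/2}\rfloor$. Form $J$ groups, each containing $n_0$ batches of $n_0$ clusters. Split every batch into two blocks with $r=\lfloor m/2\rfloor$, so that $M=n_0r$. Put $d=\lceil\log^2M\rceil$ and $\zeta=(d+1)^K$.

Fix a block and a set $S$ with $|S|\le K$. Let $\Pi_V$ be the projection onto the polynomials of degree at most $d$ in $x_S$. Let $\phi_1,\phi_2,\dots$ be the orthonormal basis of this space obtained from the monomials by Gram–Schmidt. Partition the block into cells according to the signs of

$$\phi_a-k/\zeta^2\quad(|k|\le\zeta^4),\qquad x_l-k/\zeta\quad(l\in S,\ |k|\le\zeta),$$

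for all $a$ and integers $k$. Let $\Pi_C$ be the projection that takes cell means.

**Definition.** *For $l\notin S$, the balanced residual of covariate $l$ is $\omega_l=(I-\Pi_V)(I-\Pi_C)x_l$.*

Centering within cells ensures that some missing active covariate is detectable. The polynomial projection removes the effect of the covariates in $S$, whatever their cluster-specific coefficients.

In each group, average $U_i(\omega_l)$ over the clusters, using first blocks. Also average the product $U_i(\omega_l)U_i'(\omega_l')$, where a prime refers to the second block. Let $\hat\Gamma_{1l}(S)$ and $\hat\Gamma_{2l}(S)$ be the medians of these two averages over the groups.

Start from $S=\emptyset$. In each of $s$ rounds, add the $K_0$ covariates with largest $|\hat\Gamma_{1l}(S)|$ and the $K_0$ with largest $\hat\Gamma_{2l}(S)$, or all remaining covariates if there are fewer. From the resulting set $\hat S$, retain $l$ if

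$$|\hat\Gamma_{1l}(\hat S\setminus\{l\})|>\lambda e_1\quad\text{or}\quad\hat\Gamma_{2l}(\hat S\setminus\{l\})>\lambda e_2 .$$

Call the retained set $\hat{\mathcal A}$. This step takes $O\{Np(\log N)^C\}$ arithmetic operations, with $C$ depending on $K$.

## 3.3 Separating Fixed from Random Slopes

Now keep only the covariates in $\hat{\mathcal A}$. Hold out $\lceil\log N\rceil$ clusters. Split the others into four blocks with $r=\lfloor m/4\rfloor$ if the response is Bernoulli and $m\ge4$, and otherwise into two blocks with $r=\lfloor m/2\rfloor$. Put $d=\lceil\log^2N\rceil$ and $H=(\log N)^{2s+2}$.

A cluster will rarely have been observed at the points required by (1). We create such observations by weighting. For a point $a$, let $\omega^a$ be the weight of least norm satisfying $\langle f,\omega^a\rangle=f(a)$ for every polynomial $f$ of degree at most $d$. Call $a$ an *anchor* if $\omega^a$ exists and $\|\omega^a\|^2\le H$ in every block. Then $U_i(\omega^a)$ is a nearly unbiased estimate of $\mu(\alpha_i+a^T\theta_i)$.

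For each $l\in\hat{\mathcal A}$, take the first covariate vector of each held-out cluster and vary its coordinate $l$ over $[-1,1]$. Look for two anchors on one such line that are at least $\kappa$ apart. For Bernoulli responses with $m\in\{2,3\}$, look for three that are pairwise at least $\kappa$ apart. Along a line, the anchors are described by univariate polynomial equations and inequalities of degree at most $2d$, so this is a root-finding problem. If the search fails, label the slope arbitrarily.

With two anchors, substitute the estimated means into (1) to obtain $\hat R_i(\beta)$, and obtain a second copy $\hat R_i'(\beta)$ from the remaining blocks. For Bernoulli responses, each copy takes $u_0$ and $u_1$ from different blocks. Let $\hat Q(\beta)$ be the average of $\hat R_i(\beta)\hat R_i'(\beta)$ over clusters. With three anchors, let $\hat Q(\beta)$ be the average estimate of $Q(\beta)$, taking the two factors of each quadratic term from different blocks.

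Label slope $l$ random if $\min_{|\beta|\le B}\hat Q(\beta)>\lambda e_2$, and fixed otherwise.

# 4 Asymptotic Properties

Fix $s\ge1$, $B\ge2$ and $0<\kappa\le1$. Everything else, including $m$, $p$ and the distributions, may vary with $n$. Write $x_{-l}$ for all covariates except $x_l$. We use the following conditions.

(C1) The $x_{ij}$ are i.i.d. and independent of the coefficients. For every $l$, $E\{\operatorname{var}(x_l\mid x_{-l})\}\ge\kappa$. The largest eigenvalue of $\operatorname{cov}(x)$ is at most $1/\kappa$.

(C2) $|\mathcal A|\le s$. Every coefficient, including the intercept, has absolute mean and standard deviation at most $B$. If it is not constant, its standardized version $\xi$ satisfies $E\exp(\xi^2/B^2)\le2$. Normal responses have conditional variance at most $B$.

(C3) Every fixed slope has $|\beta_l|\ge C_0e_1$, and every random slope has $\sigma_l^2\ge C_0e_2$.

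(C4) For every $l$, three conditionally independent copies of $x_l$ given $x_{-l}$ are pairwise at least $\kappa$ apart with probability at least $\kappa$.

Condition (C1) permits any mixture of discrete and continuous covariates. Condition (C2) covers normal, skewed, multimodal and discrete random effects, with any dependence among them. Condition (C4) excludes binary covariates and is needed only for the smallest clusters.

**Theorem 1.** *There are constants $K_0,\lambda,C_0$, depending only on $(s,B,\kappa)$, with the following property. Suppose (C1)–(C3) hold, $n\to\infty$ and $L/n\to0$. Then the selector of Section 3 is correct with probability tending to one in each of these cases:*

*(a) Bernoulli responses and $m\ge4$;*

*(b) Bernoulli responses, $m\ge2$ and (C4);*

*(c) Poisson or normal responses and $m\ge2$.*

Because the theorem holds along all such sequences, the convergence is uniform over the models allowed. With $m=4$ and signals bounded away from zero, it permits any $p$ with $\log p=o(n)$.

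For discrete covariates we can allow correlation within clusters and dependence on the random effects.

**Theorem 2.** *Let the responses be Bernoulli, let $m\ge4$, and let every covariate take values in a fixed finite set. Suppose the covariate vectors of cluster $i$ are conditionally i.i.d. from a law $P_i$ that satisfies the two inequalities in (C1). Suppose the pairs $(P_i,\vartheta_i)$ are i.i.d., with arbitrary dependence within a pair. Assume (C2), and assume (C3) with $e_1=e_2=\{\log(np)/n\}^{1/2}\to0$ and $C_0$ sufficiently large. Then a selector based on matched pairs, given in Appendix B, is correct with probability tending to one.*

The next result shows that knowing the distributions would not help.

**Theorem 3.** *Let all covariate entries be i.i.d. from a known symmetric law on $[-1,1]$. Let the intercept be zero, the dispersion be one, $p\ge16$ and $\log p\le n$. Consider $p$ models, the $l$th having only slope $l$ active. There is an absolute constant $c>0$ such that every selector errs with probability at least $1/2$ in one of these models, in either of the following cases:*

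*(a) the active slope equals $c(\log p/N)^{1/2}$;*

*(b) the active slope is normal with mean zero and variance $cm^{-1}(\log p/n)^{1/2}$.*

Thus (C3) is optimal up to constants when $\log p\ge(\log N)^{8s+9}$, and up to a power of $\log N$ otherwise. For bounded $m$ and $p\ge n$, the rates in Theorem 2 are also optimal.

## 4.1 The Smallest Possible Cluster Size

Consider one covariate, with i.i.d. values equal to 0 or 1 with equal probability. Let $G_0$ be the usual random intercept model, with $\alpha\sim N(0,1)$ and $\theta\equiv\beta\neq0$. Say that $G_0$ is *masked* at size $m$ if some coefficient law with a random slope, satisfying (C2) for some $B$, gives exactly the same distribution of a cluster. In that case no selector can be consistent under both laws, however many clusters are observed.

**Theorem 4.** *Let the responses be Bernoulli with a real analytic inverse link $\mu$, where $\mu'>0$, $\mu(-\infty)=0$ and $\mu(\infty)=1$.*

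*(a) For every such link and every $\beta\ne0$, $G_0$ is masked at all $m\le3$.*

*(b) Unless $\mu(t)=1/(1+e^{-at-b})$ for some $a>0$ and $b$, there is a $\beta\ne0$ for which $G_0$ is masked at all $m\le5$.*

*(c) For the probit link and any $\beta\ne0$, $G_0$ is masked at every $m$. The same holds for the complementary log-log link when $e^\beta$ is irrational.*

*In addition, $G_0$ is masked at $m=1$ for Poisson and normal responses, and for the logit link with a covariate uniform on three points.*

Hence, for large enough $B$ and small enough $\kappa$, none of the cluster sizes in Theorem 1 can be lowered. Part (c) exposes a real difference between the logit and probit links. With a binary covariate and bounded clusters, a probit analysis can establish that a slope is fixed only through assumptions on the random effects distribution.

The same argument settles identification for a deterministic design shared by all clusters. Let the logistic linear predictor be $Zb+x\theta$, where $Z$ is an $m\times q$ matrix and $x$ is an $m$-vector. Let $G_0$ have $b\sim N(0,I)$ and $\theta\equiv\beta$, for any real $\beta$.

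**Proposition 1.** *$G_0$ is not masked if and only if there are three response patterns $y\in\{0,1\}^m$ with the same value of $Z^Ty$ and three distinct values of $x^Ty$.*

Two such patterns are what conditional estimation of a slope known to be fixed requires (compare Dano et al., 2025). Verifying that it is fixed takes a third. With only a random intercept, the design therefore needs three distinct covariate values, or two values each occurring twice.

# 5 Discussion

In the setting of Theorem 1, joint selection needs neither large clusters nor a parametric family for the random effects. What it needs is enough observations to estimate a nonnegative polynomial in the conditional means that vanishes when a slope is fixed. The least degree of such a polynomial depends on the link and on whether the covariate is binary, and is not driven up by the number of random effects.

The results have limits. The number of active slopes is bounded, and the constants grow quickly with it. The tuning constants depend on the bounds $(s,B,\kappa)$. Continuous covariates are treated only under independent sampling, and for deterministic designs we prove identification only. The selectors were built to establish what is possible, and we have not studied their finite sample performance. A practical next step would be to use the contrasts of Section 3.1 to check a model chosen by regularized PQL.

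# A Derivation of the Quadratic Contrast

Let three covariate vectors differ only in coordinate $l$, where they take distinct values $t_1,t_2,t_3\in[-1,1]$. The logistic means are $u_k=\mu(\gamma+\theta_lt_k)$, where $\gamma$ collects the other terms. Put

$$c_k=\prod_{j\ne k}(t_k-t_j)^{-1},\qquad g(z)=z^{-2}\sum_kc_ke^{zt_k},\qquad g(0)=\tfrac12 .$$

The sum is a second divided difference, so $g(z)=e^{z\bar t}/2$ for some $\bar t\in[-1,1]$. With $\delta=\theta_l-\beta$, the identity $u_k/(1-u_k)=e^{\gamma+\theta_lt_k}$ gives

$$Q_1:=\sum_kc_ke^{-\beta t_k}u_k\prod_{j\ne k}(1-u_j)=\delta^2g(\delta)e^{\gamma}\prod_k(1-u_k),$$

$$Q_2:=\sum_kc_ke^{\beta t_k}(1-u_k)\prod_{j\ne k}u_j=\delta^2g(-\delta)e^{-\gamma}\prod_ku_k .$$

As polynomials in the $u_k$, these have cubic coefficients $\beta^2g(-\beta)$ and $-\beta^2g(\beta)$. Therefore

$$Q(\beta)=g(\beta)Q_1+g(-\beta)Q_2\tag{2}$$

has degree at most two, and equals $\delta^2$ times a positive factor. Its coefficients are bounded when $|\beta|\le B$ and the $t_k$ are $\kappa$ apart. □

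# B Proofs

In Sections B.1 and B.2, positive constants $c,C$ depend only on $(s,B,\kappa)$ unless stated otherwise. Terms written $o(1)$ may also depend on $K$, but are uniform in $S$ and $l$.

## B.1 Preliminary Lemmas

Put $\tau=|\alpha|+\|\theta\|_1$. All linear predictors lie in $[-\tau,\tau]$. On this interval, $\mu'\ge e^{-\tau}/4$, and $|\mu|$, $\mu'$, $|\mu''|$ and the response variance are at most $Ce^\tau$.

**Lemma 1.** *(i) Let $\xi$ be an affine function of one slope, or the largest absolute value among a set of slopes. For each fixed $a>0$,*

$$E(e^{a\tau}\xi^2)\le C_aE\xi^2,\qquad E(e^{a\tau}\xi^4)\le C_a(E\xi^2)^2,\qquad E(e^{-a\tau}\xi^2)\ge c_aE\xi^2 .$$

*(ii) On $[-\tau,\tau]$, $\mu$ is within $\varepsilon=Ce^{C\tau}e^{-cd/(1+\tau)}$ of a polynomial of degree $d$. If $d\ge\log^2M$, then for fixed $a$ and $k\ge1$, $E(e^{a\tau}\varepsilon^k)$ decreases faster than every power of $M$.*

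*Proof.* By (C2), $\tau$ has sub-Gaussian tails and $E\xi^8\le C(E\xi^2)^4$. Cauchy–Schwarz gives the two upper bounds. The lower bound follows from $(E\xi^2)^2\le E(e^{-a\tau}\xi^2)E(e^{a\tau}\xi^2)$.

For (ii), a function analytic and bounded by $F$ in the Bernstein ellipse with parameter $\rho$ has polynomial approximation error at most $2F\rho^{-d}/(\rho-1)$ (Trefethen, 2013, Theorem 8.2). Our $\mu$ is analytic and bounded by $Ce^{|\operatorname{Re}z|}$ on $|\operatorname{Im}z|\le1$. Apply the result on $[-1-\tau,1+\tau]$ with $\rho=1+1/(2+2\tau)$. The moment bound follows by splitting at $\tau=(\log M)^{3/4}$. □

Let $\mathcal F$ be generated by all coefficients, the unordered covariate sample of each block, and any held-out covariates. Given $\mathcal F$, the blocks are independent, and each assigns its covariate vectors to its $M$ positions by a uniform random permutation. Our weights and anchors are $\mathcal F$-measurable. Write $\mu_i(x)=\mu(\alpha_i+x^T\theta_i)$.

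**Lemma 2.** *For $\mathcal F$-measurable $\omega$, $E\{U_i(\omega)\mid\mathcal F\}=\langle\mu_i,\omega\rangle$. The conditional covariance matrix of the $U_i(\omega)$ is at most $Cr^{-1}\|\omega\|^2\operatorname{diag}(e^{2\tau_i})$ in the semidefinite order.*

*Proof.* The mean is immediate. For a uniform permutation $\pi$, $\operatorname{var}(\sum_ka_{k\pi(k)})\le(M-1)^{-1}\sum_{k,k'}a_{kk'}^2$ (Hoeffding, 1951). Apply this to the mean of $\sum_ic_iU_i(\omega)$ given the permutation. The result is at most $Cr^{-1}\|\omega\|^2\sum_ic_i^2e^{2\tau_i}$. The variance due to the responses satisfies the same bound. □

We also use the following *product rule*. Suppose two independent centered vectors have covariances at most $\operatorname{diag}(v_i)$ and $\operatorname{diag}(v_i')$. Then their coordinatewise product has covariance at most $\operatorname{diag}(v_iv_i')$, as conditioning on one vector shows.

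Fix $S$ with $|S|\le K$, and define

$$A=\mathcal A\setminus S,\qquad t=\max_{l\in A}|\theta_l|,\qquad\Phi=Et^2,$$

with $t=0$ if $A$ is empty. For fixed coefficients $\vartheta$, let $\gamma_l(\vartheta)=E\langle\mu_\vartheta,\omega_l\rangle$, where $\mu_\vartheta(x)=\mu(\alpha+x^T\theta)$ and the expectation is over a screening block. Put $\Gamma_{1l}=E\gamma_l(\vartheta)$ and $\Gamma_{2l}=E\gamma_l(\vartheta)^2$.

**Lemma 3.** *For large $n$,*

$$\sum_{l\notin S}\Gamma_{1l}^2\le\sum_{l\notin S}\Gamma_{2l}\le C\Phi+M^{-10}.$$

*If $A\neq\emptyset$, then $\max_{l\in A}\Gamma_{2l}\ge c\Phi-M^{-10}$. If also all slopes in $A$ are fixed, then $\max_{l\in A}|\Gamma_{1l}|\ge c\Phi^{1/2}-M^{-5}$.*

*Proof.* Write $\eta_S=\alpha+x_S^T\theta_S$, $\eta_A=x_A^T\theta_A$ and $h=\mu(\eta_S+\eta_A)-\mu(\eta_S)$. Then $|h|\le Ce^\tau t$. By Lemma 1(ii), for every $\omega$ orthogonal to the polynomials in $x_S$ of degree at most $d$,

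$$|\langle\mu_\vartheta,\omega\rangle-\langle h,\omega\rangle|\le\varepsilon\|\omega\|.\tag{3}$$

For a unit vector $a$, we have $E\|\sum_la_l\omega_l\|^2\le\operatorname{var}(x^Ta)\le1/\kappa$, because $I-\Pi_C$ removes constants. Hence

$$\sum_{l\notin S}\gamma_l(\vartheta)^2\le\kappa^{-1}(Ce^\tau t+\varepsilon)^2 .$$

Lemma 1 now gives the upper bound.

For the lower bounds we need two facts about the cells. First, $k$ polynomials of degree at most $d$ in at most $K$ variables have at most $(C_Kdk)^K$ sign patterns (Warren, 1968; Pollack and Roy, 1993). There are at most $\zeta$ basis functions, so the number of cells is bounded by a power of $\log M$, and is $o(M)$.

Second, let $f$ be a polynomial of degree at most $d$ in $x_S$ with $\|f\|=1$. The cells on which some $|\phi_a|>\zeta^2$ contain a fraction at most $\zeta^{-3}$ of the block. On every other cell, $f$ varies by at most $\zeta^{-3/2}$. Applying Cauchy–Schwarz on the former cells shows that the mean absolute value of $(I-\Pi_C)f$ is at most $2\zeta^{-3/2}$. Since $|x_l|\le1$,

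$$\|\Pi_V(I-\Pi_C)x_l\|=\sup_f\langle(I-\Pi_C)f,x_l\rangle\le2/\zeta .$$

Together with (3), this yields

$$\sum_{l\in A}\theta_l\langle\mu_\vartheta,\omega_l\rangle\ge\langle h,(I-\Pi_C)\eta_A\rangle-Ce^\tau t^2/\zeta-Ct\varepsilon .$$

Within each cell, replace $\eta_S$ by its value at one point of that cell. Each coordinate of $x_S$ varies there by at most $1/\zeta$, so $h$ changes by at most $Ce^{2\tau}t/\zeta$. After the replacement, $h$ is an increasing function of $\eta_A$ on each cell, with derivative at least $e^{-\tau}/4$. Therefore

$$\langle h,(I-\Pi_C)\eta_A\rangle\ge\tfrac14e^{-\tau}\|(I-\Pi_C)\eta_A\|^2-Ce^{2\tau}t^2/\zeta .$$

Given the sample values of $x_S$, the projection $\Pi_C$ is fixed and has rank $o(M)$. The values of $\eta_A$ are conditionally independent, with variances at most $s^2t^2$. Thus

$$E\|(I-\Pi_C)\eta_A\|^2\ge E\operatorname{var}(\eta_A\mid x_S)-o(1)t^2\ge\{\kappa-o(1)\}t^2 .$$

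The last step conditions on all covariates except one attaining the maximum $t$, and uses (C1).

Combine these bounds and average over $\vartheta$. Lemma 1 and $\zeta\to\infty$ give

$$E\sum_{l\in A}\theta_l\gamma_l(\vartheta)\ge c\Phi-\Phi^{1/2}M^{-6}.$$

The left side is at most $s(\Phi\max_{l\in A}\Gamma_{2l})^{1/2}$. If the slopes in $A$ are fixed, it is at most $s\Phi^{1/2}\max_{l\in A}|\Gamma_{1l}|$. Both lower bounds follow. □

**Lemma 4.** *If Section 3.3 is applied to $\mathcal A$, the required anchors exist with probability tending to one.*

*Proof.* The polynomial space has dimension $D\le C(\log N)^{2s}$. Append an independent covariate vector $a$ to a block, and form the hat matrix $(w_{kk'})$ of this space on the $M+1$ points. By exchangeability, $Ew_{aa}\le D/(M+1)$. If $w_{aa}<1$, every polynomial in the space satisfies

$$f(a)=\sum_{k\ne a}\frac{w_{ak}}{1-w_{aa}}f(x_k),\qquad\sum_{k\neq a}\frac{w_{ak}^2}{(1-w_{aa})^2}=\frac{w_{aa}}{1-w_{aa}}.$$

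So $\|\omega^a\|^2\le2Mw_{aa}$ when $w_{aa}\le1/2$. Since $H\le M$ for large $n$, Markov's inequality shows that $a$ fails to be an anchor with probability $O(D/H)=O\{(\log N)^{-2}\}$.

For the proof only, give each held-out vector two further conditionally independent copies of coordinate $l$ given $x_{-l}$. Each resulting vector has the covariate law and is independent of the blocks. All $O(\log N)$ of them are therefore anchors with probability tending to one.

By (C1), two copies have mean squared difference at least $2\kappa$, so they are $\kappa$ apart with probability at least $\kappa/4$. Under (C4), three are pairwise $\kappa$ apart with probability at least $\kappa$. These events are independent across the $\lceil\log N\rceil$ held-out vectors, so one occurs with probability tending to one. □

## B.2 Proof of Theorem 1

*Step 1: concentration.* The two batch averages of Section 3.2 have means $\Gamma_{1l}$ and $\Gamma_{2l}$, because the two blocks are independent given the coefficients. We have $\|\omega_l\|\le1$, and (3) gives $|\langle\mu_i,\omega_l\rangle|\le Ce^{\tau_i}t_i+\varepsilon_i$. Lemmas 1 and 2 and the product rule bound the variances of the batch averages by

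$$C(\Phi+M^{-1})\qquad\text{and}\qquad C\{\Phi^2+\Phi/M+1/(n_0r^2)\}\le C\{\Phi^2+1/(n_0r^2)\}.$$

Averaging over a group divides these by $n_0$, where $n_0\to\infty$ and $n_0^2\asymp n/J$.

By Chebyshev's inequality, a group average is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-J/8}$. Take a union bound over the at most $(p+1)^{K+1}$ pairs $(S,l)$. With probability tending to one, simultaneously for all of them,

$$|\hat\Gamma_{1l}-\Gamma_{1l}|\le o(1)\Phi^{1/2}+C_Ke_1,\qquad|\hat\Gamma_{2l}-\Gamma_{2l}|\le o(1)\Phi+C_Ke_2 .\tag{4}$$

Here we used $J\le C_KL$. Both $e_1$ and $e_2$ are at least of order $1/M$, so the remainders in Lemma 3 are negligible.

*Step 2: the active set.* Work on the event (4), and take $C_0$ large relative to $C_K$. Suppose $A$ contains a random slope. Then $\Phi\ge C_0e_2$, so by Lemma 3 some $l\in A$ has $\hat\Gamma_{2l}\ge c\Phi/2$. Every covariate reaching this level has $\Gamma_{2l}\ge c\Phi/4$, and Lemma 3 permits at most $8C/c$ of them.

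If $A$ is nonempty and contains only fixed slopes, then $\Phi^{1/2}\ge C_0e_1$. The same argument applies to $|\hat\Gamma_{1l}|$ at the level $c\Phi^{1/2}/2$. In either case the number of competitors is bounded by a constant that does not depend on $K$, and we take $K_0$ larger than it. Each round then adds an active covariate as long as one is missing. Hence $\hat S\supseteq\mathcal A$.

Now take $S=\hat S\setminus\{l\}$. If $l$ is absent, then $\Phi=0$, and both statistics are below their thresholds provided $\lambda\ge2C_K$. If $l$ is active, then $A=\{l\}$, and one statistic exceeds its threshold provided $C_0/\lambda$ is large. Thus $P(\hat{\mathcal A}=\mathcal A)\to1$.

*Step 3: classification.* It suffices to analyze Section 3.3 applied to the deterministic set $\mathcal A$, on the $\mathcal F$-measurable event of Lemma 4. For an anchor $a$, Lemmas 1 and 2 give

$$|E\{U_i(\omega^a)\mid\mathcal F\}-\mu_i(a)|\le(1+H^{1/2})\varepsilon_i ,$$

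with conditional covariance at most $CHr^{-1}\operatorname{diag}(e^{2\tau_i})$. By Lemma 1(ii), these biases contribute $o_p(N^{-2})$ to the averages below, uniformly in $|\beta|\le B$.

Consider first the two-anchor case. Write (1) as $R_i(\beta)=f_{1i}-z(\beta)f_{2i}$, with $z(\beta)=e^{\beta\Delta}$ or $\beta\Delta$. Since $\kappa\le\Delta\le2$,

$$ce^{-C\tau_i}|\theta_{il}-\beta|\le|R_i(\beta)|\le Ce^{C\tau_i}|\theta_{il}-\beta|.\tag{5}$$

By Lemma 2 and the product rule, the estimates of $(f_{1i})$ and $(f_{2i})$ have conditional covariances at most $CH^2r^{-1}\operatorname{diag}(e^{C\tau_i})$. The two copies are conditionally independent.

Let $Q_n(\beta)$ be the average of $R_i(\beta)^2$. Expand $\hat Q-Q_n$ using

$$R_i(\beta)=R_i(\beta_l)-\{z(\beta)-z(\beta_l)\}f_{2i}.$$

This produces finitely many averages that do not depend on $\beta$. Those multiplying a centered error by $R_i(\beta_l)$ are $O_p(H\sigma_lN^{-1/2})$, by (5) and Lemma 1. Those multiplying a centered error by $f_{2i}$ are $O_p(HN^{-1/2})$, and carry the factor $z(\beta)-z(\beta_l)$. Products of two centered errors average to $O_p\{H^2/(m\sqrt n)\}$. Uniformly in $|\beta|\le B$, therefore,

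$$|\hat Q(\beta)-Q_n(\beta)|\le O_p(HN^{-1/2})(\sigma_l+|\beta-\beta_l|)+O_p\{H^2/(m\sqrt n)\}.\tag{6}$$

Our choice of $L$ makes $H^2/(m\sqrt n)=o(e_2)$. If slope $l$ is fixed, then $Q_n(\beta_l)=0$, so $\hat Q(\beta_l)=o_p(e_2)$ and the label is correct.

Suppose slope $l$ is random. The average of $e^{-C\tau_i}(\theta_{il}-\beta)^2$ is a quadratic form in $(\sigma_l,\beta_l-\beta)$. By Lemma 1(i), its matrix has expectation at least $cI$ and entries with variance $O(1/n)$. So (5) gives, with probability tending to one,

$$Q_n(\beta)\ge c\{\sigma_l^2+(\beta-\beta_l)^2\}\qquad\text{for all }|\beta|\le B.\tag{7}$$

Combining (6) and (7) gives $\min_\beta\hat Q(\beta)\ge c\sigma_l^2/2-o_p(e_2)$. This exceeds $\lambda e_2$ when $C_0/\lambda$ is large.

In the three-anchor case, $m\le3$. Let $Q_n(\beta)$ be the average of (2) over clusters. Appendix A shows that (2) vanishes at $\theta_l=\beta$ and is at least $ce^{-C\tau}(\theta_l-\beta)^2$, so (7) holds again. Each of its finitely many monomials is estimated with average error $O_p(Hn^{-1/2})=o_p(e_2)$, and the coefficients are bounded. The same conclusions follow. □

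## B.3 Proof of Theorem 2

Use four observations per cluster and suppress $i$. Constants may now depend on the set of covariate values. Define

$$U_l=(y_1-y_2)(x_{1l}-x_{2l})\,1\{x_{1S}=x_{2S}\},$$

and define $U_l'$ in the same way from observations 3 and 4. Let $\hat\Gamma_{1l}$ and $\hat\Gamma_{2l}$ be the sample means of $U_l$ and $U_lU_l'$. Given $(P_i,\vartheta_i)$, the variables $U_l$ and $U_l'$ are independent with common mean

$$\gamma_l=2\sum_z\pi(z)^2\operatorname{cov}(\mu_\vartheta,x_l\mid x_S=z),$$

where $\pi$ is the law of $x_S$ under $P_i$. Cauchy–Schwarz and the eigenvalue bound give $\sum_l\gamma_l^2\le Ct^2$.

Let $v(z)=\operatorname{var}(\eta_A\mid x_S=z)\le s^2t^2$, and let $\nu$ be the number of possible values of $x_S$. Since $\sum\pi v\ge\kappa t^2$, Cauchy–Schwarz gives $\sum\pi^2v\ge\kappa^2t^2/(\nu s^2)$. Hence

$$\sum_{l\in A}\theta_l\gamma_l\ge\tfrac12e^{-\tau}\sum_z\pi(z)^2v(z)\ge ce^{-\tau}t^2/\nu .$$

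The conclusions of Lemma 3 follow without remainders, with constants depending on $|S|$.

Run the screening and pruning of Section 3.2, choosing $K_0$ in each round according to the current bound on $|S|$. After $s$ rounds, $|S|$ is still bounded by a constant. The statistics are averages of bounded variables, so Hoeffding's inequality gives (4). Step 2 then gives $P(\hat{\mathcal A}=\mathcal A)\to1$.

For $l\in\mathcal A$, let $\Delta=x_{1l}-x_{2l}$, and let $\mathcal M$ indicate that the two observations agree on $\mathcal A\setminus\{l\}$. Put

$$\hat R(\beta)=\mathcal M\,\Delta\,y_1(1-y_2)e^{-\beta\Delta/2}.$$

When $\mathcal M=1$, the conditional mean of $y_1(1-y_2)$ is $ke^{\theta_l\Delta/2}$. Here $k=\{\mu_1(1-\mu_1)\mu_2(1-\mu_2)\}^{1/2}\ge ce^{-\tau}$, with $\mu_j$ the mean of observation $j$, so $k$ is symmetric in the pair. By exchangeability, the mean of $\hat R(\beta)$ given the cluster is

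$$E\bigl[\mathcal M\,k\,\Delta\sinh\{(\theta_l-\beta)\Delta/2\}\mid P_i,\vartheta_i\bigr].$$

This vanishes at $\theta_l=\beta$. The Cauchy–Schwarz argument above gives $E(\mathcal M\Delta^2\mid P_i)\ge c$, so its absolute value is at least $ce^{-\tau}|\theta_l-\beta|$.

Let $\hat Q(\beta)$ be the sample mean of $\hat R(\beta)\hat R'(\beta)$, where $\hat R'$ uses observations 3 and 4. Its expectation is zero at $\beta_l$ for a fixed slope. For a random slope, it is at least $c\sigma_l^2$ for all $\beta$, by Lemma 1(i). Since $\Delta$ takes finitely many values, $\hat Q$ is within $O_p(n^{-1/2})$ of its expectation uniformly in $|\beta|\le B$. Comparing its minimum with $\lambda e_2$ gives the correct label. □

## B.4 Proof of Theorem 3

Let $P_0$ be the model with all slopes zero. By Fano's inequality, it suffices to show that each of the $p$ models has Kullback–Leibler divergence at most $(\log p)/4$ from $P_0$. In case (a), the divergence is at most $CN\beta_l^2=Cc^2\log p$.

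For case (b), let $\psi$ be the cumulant function of the family. The inner product under $P_0$ of the single-observation likelihood ratios for slopes $a$ and $b$ is

$$k(a,b)=E_x\exp\{\psi(ax+bx)-\psi(ax)-\psi(bx)+\psi(0)\}.$$

This function is smooth and equals one on both axes. By symmetry of the covariate law, $k(-a,-b)=k(a,b)$. For $|a|,|b|\le1$, it follows that

$$k(a,b)-1=c_0ab+O\{|ab|(a^2+b^2)\}.$$

Let $a,b$ be independent $N(0,\sigma^2)$ variables conditioned to lie in $[-1,1]$, and put $z=m\{k(a,b)-1\}$. Then $Ez=O(m\sigma^4)$ and $|z|\le Cm|ab|$. Since $m\sigma^2\le c$ is small, $E(z^2e^{|z|})\le Cm^2\sigma^4$. The chi-squared divergence of one cluster under the truncated slope law is therefore

$$Ek^m-1\le Ee^z-1\le Cm^2\sigma^4 .$$

By convexity of the Kullback–Leibler divergence, slopes outside $[-1,1]$ add at most $CmE(e^{2|\theta|}1\{|\theta|>1\})\le Cm\sigma^4$. The total over clusters is at most $Cnm^2\sigma^4=Cc^2\log p$. Choose $c$ small. □

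## B.5 Proofs of Theorem 4 and Proposition 1

Let $F(b,\theta)$ be the finite vector of probabilities of all cluster outcomes, where $b$ collects the coefficients other than $\theta$. Let $\mathcal B=\{\|b\|_\infty\le1,\ |\theta-\beta|\le1\}$. Call a linear combination of the coordinates of $F$ a *certificate* if, on $\mathcal B$, it is nonnegative, is not identically zero, and vanishes when $\theta=\beta$.

**Lemma 5.** *If there is no certificate, then $G_0$ is masked.*

*Proof.* Let $W$ be the span of $\{F(b,\beta):\|b\|_\infty\le1\}$. Consider the convex hull, modulo $W$, of the vectors $F(b,\theta)$ with $(b,\theta)\in\mathcal B$ and $\theta\ne\beta$. If it did not contain zero, proper separation in finite dimensions would give a certificate. Hence some finitely supported probability measure $\nu$ on these points satisfies $\int F\,d\nu\in W$.

The integrals $\int F(b,\beta)g(b)\,db$, over bounded $g$ supported on $\|b\|_\infty\le1$, form a subspace with the same annihilator as $W$. They therefore fill $W$. Choose $g$ so that this integral equals $\int F\,d\nu$, and put

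$$G_1=G_0+\epsilon\{\nu-g(b)\,db\otimes\delta_\beta\}.$$

For small $\epsilon>0$ this measure is nonnegative, because the normal density is bounded below on the support of $g$. It satisfies $\int F\,dG_1=\int F\,dG_0$. In particular it has mass one, since the coordinates of $F$ sum to one. Its slope is bounded and differs from $\beta$ with probability $\epsilon\in(0,1)$, and $b$ has normal tails. □

**Proof of Theorem 4.** Put $u=\mu(\alpha)$ and $v=\mu(\alpha+\theta)$. Every coordinate of $F$ is a polynomial of degree at most $m$ in $(u,v)$. Let $k(\beta)\le\infty$ be the least degree of a nonzero polynomial vanishing on the curve

$$\mathcal C_\beta=\{(\mu(t),\mu(t+\beta)):t\in\mathbb R\}.$$

We first show that $G_0$ is masked whenever $m<2k(\beta)$.

A certificate is a nonzero polynomial $f$ that vanishes on an arc of $\mathcal C_\beta$ and is nonnegative near it. So $\nabla f$ vanishes on that arc. By analyticity, $f$ and $\nabla f$ vanish on the whole curve. In particular $k(\beta)<\infty$.

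Let $R$ be a polynomial of degree $k(\beta)$ vanishing on the curve. It is irreducible, since a product of nonzero analytic functions is nonzero. Coprime polynomials in two variables have finitely many common zeros, so $R$ divides every polynomial vanishing on the curve. Write $f=Rf_1$. Then $f_1\nabla R=0$ on the curve, and $\nabla R$ does not vanish identically there, by minimality of the degree. Hence $f_1$ vanishes on the curve and $R^2$ divides $f$. This forces $m\ge2k(\beta)$, and Lemma 5 proves the claim.

(a) The closure of $\mathcal C_\beta$ contains $(0,0)$ and $(1,1)$, but the curve is not the diagonal. Hence $k(\beta)\ge2$.

(b) Suppose $k(\beta)=2$ for every $\beta\ne0$. We show that $\mu$ is logistic. The curve is the graph of $\varphi_\beta(u)=\mu\{\mu^{-1}(u)+\beta\}$, and it lies on a nonsingular conic through the origin. As $u\to0$, therefore,

$$\varphi_\beta(u)\sim\ell(\beta)u^{\rho(\beta)},\qquad\ell(\beta)>0,\quad\rho(\beta)\in\{\tfrac12,1,2\}.$$

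The identity $\varphi_\beta=\varphi_{\beta/2}\circ\varphi_{\beta/2}$ gives $\rho(\beta)=\rho(\beta/2)^2$, so $\rho\equiv1$. The function $\ell$ is monotone and satisfies $\ell(\beta+\beta')=\ell(\beta)\ell(\beta')$. Also $\ell(\beta)\ne1$ for $\beta\neq0$, since otherwise the diagonal would be tangent to the conic at $(0,0)$ and meet it again at $(1,1)$. Thus $\ell(\beta)=e^{a\beta}$ with $a>0$. It follows that $\mu(t+\beta)/\mu(\beta)\to e^{at}$ as $\beta\to-\infty$.

For each $\beta\neq0$, the functions $u=\mu(t)$ and $\mu(t+\beta)/\mu(\beta)$ satisfy a nontrivial quadratic relation. Normalize its coefficients and let $\beta\to-\infty$ along a subsequence. We obtain a nontrivial identity

$$c_0+c_1u+c_2u^2+(c_3+c_4u)e^{at}+c_5e^{2at}=0 .$$

Letting $t\to\infty$ gives $c_5=0$ and $c_4=-c_3$. Letting $t\to-\infty$ gives $c_0=0$. Nontriviality then requires $c_3\ne0$. Hence $e^{at}(1-u)=u\,\ell_1(u)$ for an affine function $\ell_1$.

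The same argument for the link $1-\mu(-t)$ gives $e^{-a't}u=(1-u)\ell_2(u)$, with $\ell_2$ affine. Multiplying the two identities gives $e^{(a-a')t}=\ell_1(u)\ell_2(u)$. The right side is bounded, so $a=a'$ and $\ell_1\ell_2\equiv1$. Thus $\ell_1$ is constant and $\mu$ is logistic. Every other link has $k(\beta)\ge3$ for some $\beta\ne0$, which proves (b).

(c) For the probit link, as $t\to-\infty$,

$$\log(u^jv^k)=-(j+k)t^2/2-k\beta t+O(\log|t|)$$

along the curve. Distinct monomials have distinct orders of magnitude, so there is no polynomial relation. For the complementary log-log link, $(1-u)^j(1-v)^k=\exp\{-(j+ke^\beta)e^t\}$. These functions are linearly independent when $e^\beta$ is irrational. In both cases $k(\beta)=\infty$.

Finally, let $m=1$. With a binary covariate, take $\alpha\sim N(0,1)$ and $\alpha+\theta\sim N(\beta,1)$ independent. This masks $G_0$ for every response family. With three covariate values $t_k$ and the logit link, a certificate would give a linear relation among $1$ and the functions $\alpha\mapsto\mu(\alpha+\beta t_k)$. These functions have distinct complex poles, so no such relation exists, and Lemma 5 applies. □

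**Proof of Proposition 1.** Up to a common positive denominator, a linear combination of outcome probabilities has the form

$$\sum_te^{b^Tt}f_t(\theta),\qquad f_t(\theta)=\sum_{y:Z^Ty=t}c_ye^{\theta x^Ty}.$$

A certificate and its derivative in $\theta$ both vanish at $\theta=\beta$, for an open set of $b$. The functions $e^{b^Tt}$ are linearly independent, so $f_t(\beta)=f_t'(\beta)=0$ for every $t$. If each $f_t$ has at most two distinct exponents, this forces $f_t\equiv0$. There is then no certificate, and Lemma 5 applies.

Conversely, suppose three patterns share the value $t$ of $Z^Ty$ and have distinct values $s_1,s_2,s_3$ of $x^Ty$. Give them coefficients $e^{-\beta s_k}\prod_{j\ne k}(s_k-s_j)^{-1}$. As in Appendix A, the resulting combination is $(\theta-\beta)^2$ times a positive function; this is the convexity behind Shaked's (1980) comparison of an exponential family with its mixtures. The combination has expectation zero under $G_0$, and hence under every law giving the same distribution of a cluster. Every such law has $\theta=\beta$ almost surely. □
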